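# WEALTH EFFECTS AND THE FAILURE OF CONVERGENCE IN BAYESIAN PLAY OF 2 × 2 GAMES

Claude

*Autonomous unpublished manuscript*

When two competitors with beta priors repeat a cyclic 2 × 2 game, each maximizing the expected return of the next play, their empirical frequencies converge and $t$ cycles take on the order of $t^2$ plays. We ask how far this extends when one competitor evaluates the next play by the expected utility of his accumulated wealth. Among smooth, increasing, concave utilities on the real line with nonincreasing absolute risk aversion, only the linear and exponential ones guarantee convergence. For each of the others and each $\varepsilon>0$, there is an open set of games in which, for all beta priors and every initial wealth, the cycles grow geometrically and both players' frequencies keep passing below $\varepsilon$ and above $1-\varepsilon$. We also solve one entry game under constant relative risk aversion $\rho\ne1$ and large initial wealth. There the frequencies fail to converge if $\rho<1$, while for $\rho>1$ the exponent 2 is replaced by $2\rho/(\lceil\rho\rceil-1)$.

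(GAMES—NONCOOPERATIVE; FICTITIOUS PLAY; UTILITY—DECREASING RISK AVERSION)

## 1. Introduction

A decision analyst normally attaches utility to the decision maker's asset position, and normally expects him to become less averse to risk as that position improves [14]. In a repeated competitive situation the asset position is the sum of past outcomes. Posterior performance then helps to determine the next decision.

Eliashberg [5] studied repeated 2 × 2 games between Bayesian competitors with fixed returns. For the cyclic games, his Class (iii), he obtained quadratic formulas for the number of plays in $t$ cycles under integrality conditions, and noted that the empirical frequencies approach the mixed equilibrium. He illustrated the role of risk attitude with an exponential utility, under which the asset position is irrelevant, and he proposed changing preferences as a topic for further work.

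It is natural to expect these conclusions to extend to decreasing risk aversion. The ordinal preference structure is the same at every level of wealth, so the game never leaves Class (iii), and the revision of beliefs is unaffected. This paper shows that they do not extend, in two ways.

First, among smooth concave utilities on the real line with nonincreasing risk aversion, convergence in all Class (iii) games *characterizes* constant risk aversion. Any departure from it, by just one player, produces an open set of games in which play fails to converge from every beta prior and every initial wealth. The stakes can be arbitrarily small. With large stakes, the oscillation covers nearly the whole range of frequencies.

Second, the quadratic law can fail even when play converges. In a simple entry game with power utility and large initial wealth, we determine the growth of the cycles for every coefficient of relative risk aversion other than 1. The exponent is a discontinuous function of that coefficient.

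In §2 we describe the model and the related literature. §3 contains the results and their proofs, §4 gives numerical examples, and §5 summarizes and lists what remains open.

## 2. The Competitive Situation and the Model with Wealth

Player I chooses $\alpha_1$ or $\alpha_2$, and Player II simultaneously chooses $\beta_1$ or $\beta_2$. As in [5], the states are

$$\sigma_1=(\alpha_1,\beta_1),\quad \sigma_2=(\alpha_1,\beta_2),\quad \sigma_3=(\alpha_2,\beta_1),\quad \sigma_4=(\alpha_2,\beta_2).$$

The game is in Class (iii) if Player I strictly prefers $\sigma_1$ to $\sigma_3$ and $\sigma_4$ to $\sigma_2$, while Player II strictly prefers $\sigma_2$ to $\sigma_1$ and $\sigma_3$ to $\sigma_4$.

Each player has a beta distribution, with parameters $n>r>0$ and mean $r/n$, over the probability of the opponent's first action. After each play he adds 1 to $n$, and he adds 1 to $r$ if that action was used. He looks one play ahead, and selects his first action if and only if it is strictly better in expectation.

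**Player II** has fixed returns. Let $p\in(0,1)$ be the probability of $\alpha_1$ that makes him indifferent, and put $\bar p=1-p$ and $y=pn^{\rm II}-r^{\rm II}$. He selects $\beta_1$ if and only if $y>0$. The quantity $y$ falls by $\bar p$ after $\alpha_1$ and rises by $p$ after $\alpha_2$. If his monetary payoff takes only two values, then $p=1/2$ whatever his utility function and wealth. Our results therefore also apply when both competitors care about wealth and Player II's payoffs are of this kind.

**Player I** receives the amount $M_h$ in state $\sigma_h$, and it is added to his wealth $w$. He has one fixed utility function $u$, and maximizes the expected utility of his wealth after the coming play. Write $r,n$ for his beta parameters and $s=n-r$. We call $r/s$ his *odds*. He selects $\alpha_1$ if and only if

$$\frac rs>\theta(w),\qquad \theta(w)=\frac{u(w+M_4)-u(w+M_2)}{u(w+M_1)-u(w+M_3)}. \tag{2.1}$$

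We call $u$ *admissible* if it is twice continuously differentiable, $u'>0$, and the absolute risk aversion $\lambda=-u''/u'$ is nonnegative and nonincreasing. The domain is the real line, except in Proposition 5 and Examples 2 and 3, where it is $(0,\infty)$. If $\lambda$ is constant, then $u$ is linear or exponential, $\theta$ is constant, and the model is that of [5].

Our constructions give Player I the following payoffs, with $A>B\ge0$ and $D>C\ge0$.

| | $\beta_1$ | $\beta_2$ |
|---|---|---|
| $\alpha_1$ | $A$ | $-D$ |
| $\alpha_2$ | $B$ | $-C$ |

Matrix (a)

One may think of $\alpha_1$ and $\alpha_2$ as a large and a small commitment to a market, and of $\beta_1$ and $\beta_2$ as accommodation and retaliation by the market leader. Here

$$\theta(w)=\int_{-D}^{-C}u'(w+x)\,dx\Big/\int_B^Au'(w+x)\,dx ,$$

so concavity gives

$$\theta(w)\ge\frac{D-C}{A-B}. \tag{2.2}$$

We also need Pratt's comparison of marginal utilities [14]. For $v<w$, the function $\phi(x)=u'(v+x)/u'(w+x)$ has logarithmic derivative $\lambda(w+x)-\lambda(v+x)\le0$. Substituting $u'(v+x)=\phi(x)u'(w+x)$ in both integrals gives

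$$\theta(v)\ \ge\ \frac{\phi(-C)}{\phi(B)}\,\theta(w)\ \ge\ \theta(w). \tag{2.3}$$

In particular, $\theta$ is nonincreasing.

We close the section with the related literature. With fixed returns the process is Brown's fictitious play [4]. It converges in zero-sum games [15] and in nondegenerate 2 × 2 and 2 × $n$ games [10], [9], [3]. The 2 × 2 counterexample of Monderer and Sela [11] depends on degeneracy and on the treatment of ties. The classical robust counterexamples, which have geometrically growing runs as ours do, use three actions [17] or three players [7]. Fictitious play can also fail in a stochastic game with two states and two actions [16]. There the payoff table depends on the state, whereas we have a single table. Rates slower than $N^{-1/2}$ after $N$ plays have been constructed in larger zero-sum games [18], [1].

Risk attitude in competitive situations is studied in [6], and the special status of linear and exponential utility with respect to wealth is classical [12], [14]. Learning with nonstandard preferences is considered in [13] and, closest to our subject, by Liang, Mohammadi and Zhang [8]. They replace expected payoff by a fixed nonlinear functional. Under a finite-crossing condition they prove that play still converges in 2 × 2 games, and their counterexample is a 2 × 3 game in continuous time. We keep expected utility and obtain nonconvergence in 2 × 2 games in discrete time, solely by crediting the payoffs to the player's wealth.

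## 3. Analysis of Wealth Effects and Posterior Performance

A *run* is a maximal sequence of consecutive plays in one state. We first check that wealth does not disturb the order of the runs found in [5].

**PROPOSITION 1.** *Consider a Class (iii) game in which either $\theta$ is constant, or Player I has an admissible utility and the payoffs of Matrix* (a). *Then every run is finite, and the states follow the order $\sigma_4\to\sigma_3\to\sigma_1\to\sigma_2\to\sigma_4$. Let cycle $t$ begin with the $t$-th run of $\sigma_4$, and let $i_t,j_t,k_t,l_t$ be the lengths of its four runs. Then*

$$0<\bar pk_t-pj_t<1,\qquad 0<pi_{t+1}-\bar pl_t<1. \tag{3.1}$$

PROOF. A play of $\beta_1$ raises Player I's odds and does not raise his threshold $\theta(w)$. A play of $\beta_2$ lowers the odds and does not lower the threshold. So Player I repeats his action after $\sigma_1$ and after $\sigma_4$. In these states $y$ moves at constant speed until Player II switches.

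After $\sigma_3$ and $\sigma_2$, Player II repeats his action. If such a run never ended, the odds would tend to $\infty$ or to $0$, respectively, and Player I would switch. This proves the first assertion.

At the start of a $\sigma_3$ run in a cycle we have $y\in(0,p]$, and at the start of a $\sigma_2$ run we have $y\in(-\bar p,0]$. Taking differences gives (3.1). ∎

Let $N_t$ be the number of plays up to the end of cycle $t$. Constants in $O(\cdot)$ may depend on the game, the utility and the initial conditions. The next proposition is the known benchmark, and we include its short proof for completeness.

**PROPOSITION 2.** *If $\lambda$ is constant, then in every Class (iii) game and for all beta priors, $N_t$ is of exact order $t^2$ and the empirical frequencies converge.*

PROOF. Put $q=\theta/(1+\theta)$, $\bar q=1-q$ and $x=r-qn$. Player I selects $\alpha_1$ if and only if $x>0$. The argument for (3.1), applied to $x$, gives for $t\ge2$

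$$0<\bar qj_t-qi_t<1,\qquad 0<ql_t-\bar qk_t<1.$$

Together with (3.1), these give $i_t<i_{t+1}\le i_t+O(1)$. Since $i_t$ is an integer, every run of cycle $t$ has length of exact order $t$. Hence $N_t$ is of order $t^2$, while $|x|+|y|=O(t)$ during cycle $t$. The frequencies of $\alpha_1$ and $\beta_1$ therefore tend to $p$ and $q$. ∎

We now allow risk aversion to decrease. Condition (3.2) below requires Player I to be sufficiently cautious when poor and sufficiently bold when rich. The *empirical odds* of an action are the number of times it has been used, divided by the number of times the same player has used his other action.

**PROPOSITION 3.** *Let $u$ be admissible on the real line, and let Player I have the payoffs of Matrix* (a) *with $B,C>0$. Suppose that for some wealth levels $w_-$ and $w_+$,*

$$\theta(w_-)>D/B,\qquad \theta(w_+)<C/A. \tag{3.2}$$

*Then $\Lambda=AC/(BD)>1$. For every $p\in(0,1)$, all beta priors and every initial wealth, there is $\kappa>0$ such that*

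$$i_t=\kappa\Lambda^t+O(1),\quad j_t=\frac CBi_t+O(1),\quad k_t=\frac p{\bar p}j_t+O(1),\quad l_t=\frac ADk_t+O(1). \tag{3.3}$$

*The empirical odds have the lower and upper limits shown in Table* 1. *Player I's average payoff per play has a negative lower limit and a positive upper limit.*

TABLE 1
*Limits of the Empirical Odds*

| Action | Lower limit | Upper limit |
|---|---|---|
| $\alpha_1$ | $\dfrac p{\bar p}\cdot\dfrac{1+D/A}{1+C/B}$ | $\dfrac p{\bar p}\cdot\dfrac{1+A/D}{1+B/C}$ |
| $\beta_1$ | $D/A$ | $C/B$ |

In each row the upper limit is $\Lambda$ times the lower limit, so neither player's frequencies converge.

PROOF. By (2.2) and (3.2), $(D-C)/(A-B)<C/A<C/B$. This rearranges to $BD<AC$, so $\Lambda>1$.

*Step 1: wealth is bounded at Player I's switches.* A play of $\beta_1$ pays him between $B$ and $A$, and a play of $\beta_2$ pays between $-D$ and $-C$. So for some constant $c$, at all times,

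$$Br-Ds-c\ \le\ w\ \le\ Ar-Cs+c.$$

Suppose that he selects $\alpha_2$ when $w\ge w_+$. Then $r\le\theta(w_+)s$, and therefore

$$w_+\le c-\bigl(C-A\theta(w_+)\bigr)s .$$

This bounds $s$, and hence also $r$. Suppose instead that he selects $\alpha_1$ when $w\le w_-$. Then $s<r/\theta(w_-)$, and therefore

$$w_-\ge\bigl(B-D/\theta(w_-)\bigr)r-c .$$

This bounds $r$, and hence also $s$.

Thus, after finitely many plays, he selects $\alpha_1$ whenever $w\ge w_+$ and $\alpha_2$ whenever $w\le w_-$. At each later switch his wealth lies between $w_--D$ and $w_++B$. Consequently

$$Bj_t-Ci_t=O(1),\qquad Ak_t-Dl_t=O(1).$$

With (3.1), this gives the last three relations of (3.3), and also $i_{t+1}=\Lambda i_t+e_t$ with $e_t$ bounded. Hence $\kappa=\lim i_t/\Lambda^t\ge0$ exists, and

$$i_t-\kappa\Lambda^t=-\sum_{\tau\ge t}e_\tau\Lambda^{t-\tau-1}=O(1).$$

*Step 2: $\kappa$ is positive.* Suppose that $\kappa=0$. Then the run lengths are bounded, and by Step 1 so is wealth. Call the four consecutive runs of lengths $j_t,k_t,l_t,i_{t+1}$ *block $t$*. Only finitely many such quadruples occur.

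Let $o_t$ be Player I's odds at the start of the $\sigma_1$ run of cycle $t$. We claim that

$$k_t/l_t<\max\{D/A,\ o_t\}. \tag{3.4}$$

Otherwise, the $\sigma_1$ and $\sigma_2$ runs together would lower neither his wealth nor his odds. He would then select $\alpha_1$ after the $\sigma_2$ run, which he does not.

By (3.1), $j_t+k_t<k_t/p$ and $l_t+i_{t+1}>l_t/p$. Since there are finitely many quadruples, some fixed $\eta<1$ satisfies

$$\frac{j_t+k_t}{l_t+i_{t+1}}\le\eta\,\frac{k_t}{l_t}\qquad\text{for all }t.$$

The left side is the ratio of plays of $\beta_1$ to plays of $\beta_2$ in block $t$, and it is bounded. Moreover,

$$o_t=\frac{\sum_{\tau<t}(j_\tau+k_\tau)+O(1)}{\sum_{\tau<t}(l_\tau+i_{\tau+1})+O(1)} .$$

It follows that $\bar o=\limsup o_t$ is finite and, by (3.4), that $\bar o\le\eta\max\{D/A,\bar o\}$. Thus $\bar o<D/A$.

Using (3.4) again, $k_t/l_t<D/A<C/B$ for all large $t$. By (3.1), the change in wealth over block $t$ is then

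$$(Ak_t-Dl_t)+(Bj_t-Ci_{t+1})<\frac{\bar p}{p}\,(Bk_t-Cl_t)<0 .$$

This change takes finitely many values, so wealth tends to $-\infty$. That is a contradiction.

*Step 3: the limits.* By (3.3), the vector $(i_t,j_t,k_t,l_t)$ is asymptotically proportional to

$$(\bar pBD,\ \bar pCD,\ pCD,\ pAC).$$

Sum the geometric series. At the end of any run of cycle $t$, the cumulative counts of the four states are asymptotically proportional to this vector, with the entries for the runs already completed in cycle $t$ multiplied by $\Lambda$.

The empirical odds of $\beta_1$ have their local minima at the ends of the $\sigma_4$ runs and their local maxima at the ends of the $\sigma_1$ runs. For $\alpha_1$ the corresponding runs are those of $\sigma_3$ and $\sigma_2$. Substitution gives Table 1.

Finally, wealth is $-Ci_t+O(1)$ after the $\sigma_4$ run and $Ak_t+O(1)$ after the $\sigma_1$ run. Since $N_t=O(\Lambda^t)$, the last assertion follows. ∎

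The utility function enters Proposition 3 only through (3.2). We show next that every admissible utility with nonconstant risk aversion meets this condition in some games.

**PROPOSITION 4.** *Let $u$ be admissible on the real line, and suppose that $\delta=\lambda(x_1)-\lambda(x_2)>0$ for some $x_1<x_2$. If $A>B>0$, $C>0$ and*

$$(A/B)^2<e^{\delta(B+C)}, \tag{3.5}$$

*then there is $D\in(C,2C)$ for which* (3.2) *holds.*

PROOF. Put $w_-=x_1-A$ and $w_+=x_2+2C$. For $-2C\le x\le A$ we have $\lambda(w_-+x)-\lambda(w_++x)\ge\delta$. So for every $D\in(C,2C]$, (2.3) gives

$$\theta(w_-)\ge e^{\delta(B+C)}\theta(w_+).$$

As $D$ moves from $C$ to $2C$, the number $\theta(w_+)$ moves continuously from $0$ to a value that is at least $C/(A-B)>C/A$, by (2.2). In view of (3.5), we can choose $D\in(C,2C)$ with

$$\frac{AC}{B^2}\,e^{-\delta(B+C)}<\theta(w_+)<\frac CA .$$

As at the start of the preceding proof, the right inequality implies $BD<AC$. The left one then gives $\theta(w_-)>AC/B^2>D/B$. ∎

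**COROLLARY 4.1.** *For an admissible utility on the real line, the empirical frequencies converge in every Class (iii) game if and only if the utility is linear or exponential. For any other admissible utility on the real line and any $\varepsilon>0$, each of the following holds on a nonempty open set of Class (iii) games, for all beta priors and every initial wealth.*

(a) *All of Player I's payoffs are smaller than $\varepsilon$ in absolute value, and neither player's frequencies converge.*

(b) *The frequency of each player's first action has lower limit below $\varepsilon$ and upper limit above $1-\varepsilon$.*

PROOF. Proposition 2 covers constant $\lambda$. For nonconstant $\lambda$, take $\delta$ as in Proposition 4.

For (a), let $B=C=h<\varepsilon/2$, and let $A$ be slightly larger than $h$. Then (3.5) holds, and Propositions 3 and 4 apply.

For (b), let $p=1/2$, $A=Mh$, $B=h/M$ and $C=h$, where $M>1$ and $e^{\delta h}>M^4$. Again (3.5) holds. Now $D/A<2/M$ and $C/B=M$. As $M\to\infty$, both lower limits in Table 1 tend to $0$ and both upper limits tend to $\infty$.

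For fixed $w_\pm$, condition (3.2) is open in $(A,B,C,D)$ and places no restriction on $p$. The entries of Table 1 are continuous. Both conclusions therefore persist under small changes in all eight payoffs. ∎

In Proposition 3, Player I must be able to carry arbitrarily large debts. We turn now to a situation in which his wealth stays positive, so that power utilities can be used. The *entry game* is Matrix (a) with

$$A=D=1,\qquad B=C=0,\qquad p=1/2 .$$

Player I either stays out and receives nothing, or enters and wins or loses one unit.

**PROPOSITION 5.** *In the entry game, let $u'(w)=w^{-\rho}$ on $(0,\infty)$, where $\rho>0$ and $\rho\ne1$. Fix any beta priors. For every sufficiently large initial wealth, Player I's wealth always exceeds 2, and the following hold.*

(a) *If $\rho<1$, his wealth at the end of a cycle is eventually a constant $w^*$. The run lengths grow geometrically with ratio $2\theta(w^*)-1>1$, and neither player's frequencies converge.*

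(b) *If $\rho>1$, let $m=\lceil\rho\rceil-1$. His net gain in every sufficiently late cycle is exactly $m$, and for some $\kappa>0$,*

$$N_t\sim\kappa\,t^{\,2\rho/m}.$$

*Both frequencies converge to $1/2$. For each player, the largest deviation from $1/2$ during cycle $t$ is of exact order $N_t^{-m/(2\rho)}$.*

PROOF. Put $X=r-s$ and $\zeta=(\theta+1)/(\theta-1)$. For $w>1$, the function $\zeta(w)$ exceeds 1 and is nondecreasing. Rule (2.1) says that Player I enters if and only if $X\zeta(w)>n$. Explicitly,

$$\zeta(w)=\frac{\int_0^1[(1-x/w)^{-\rho}+(1+x/w)^{-\rho}]\,dx}{\int_0^1[(1-x/w)^{-\rho}-(1+x/w)^{-\rho}]\,dx}.$$

For large $w$, this is $2w/\rho$ times a convergent power series in $w^{-2}$ with constant term 1. Hence

$$\zeta(w)=2w/\rho+O(w^{-1}),\qquad \zeta'(w)=2/\rho+O(w^{-2}). \tag{3.6}$$

For $\rho=2$, direct calculation gives $\zeta(w)=w$. Define

$$G(w,d)=\zeta(w+d)-\zeta(w)-2 .$$

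For fixed $d\ge0$ we have $G(w,d)=2(d/\rho-1)+O(w^{-2})$. Let $d^*=\lfloor\rho\rfloor+1$, and choose $\bar w\ge3$ such that for all $w\ge\bar w$,

$$\zeta(w)\ge4,\qquad \zeta'(w)\ge1/\rho,\qquad G(w,d^*)>0,\qquad\text{and }G(w,1)<0\text{ if }\rho>1 .$$

*Step 1: one cycle.* Let $w_t,X_t,n_t$ be the values at the start of the $\sigma_1$ run of cycle $t$, and put $\zeta_t=\zeta(w_t)$. In this step we suppose that $w_t\ge\bar w$. Step 2 justifies this by induction.

The preceding play was in $\sigma_3$, at the same wealth, so $(X_t-1)\zeta_t\le n_t-1$. Thus

$$E_t:=X_t\zeta_t-n_t\in(0,\zeta_t-1].$$

After the $k_t$ gains and $k_t-d$ subsequent losses, Player I withdraws if and only if

$$F_t(d):=(X_t+d)\,\zeta(w_t+d)-(n_t+2k_t-d)\le0 .$$

His net gain $d_t=k_t-l_t=w_{t+1}-w_t$ is the largest integer $d<k_t$ for which this holds.

Since $(X_t-1)\zeta(w_t-1)\le\max\{0,(X_t-1)\zeta_t\}\le n_t-1$, we have $F_t(-1)<0$. Also $F_t(0)=E_t-2k_t$. Therefore

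$$d_t\ge-1,\qquad\text{and }d_t=-1\text{ only if }2k_t<\zeta_t. \tag{3.7}$$

The function $F_t$ is increasing for $d\ge0$, and $F_t(k_t)>0$. So for integers $d\ge0$,

$$d_t\ge d\iff F_t(d)\le0. \tag{3.8}$$

By (3.1), $k_t=j_t+1$ and $i_{t+1}=l_t+1$. Counting plays gives

$$X_{t+1}-X_t=k_{t+1}-k_t+2d_t-2,\qquad n_{t+1}-n_t=3k_t+k_{t+1}-2d_t. \tag{3.9}$$

The first equation shows that, for some constant $c$,

$$k_t=X_t+2(t-w_t)+c. \tag{3.10}$$

Substituting this and $n_t=X_t\zeta_t-E_t$ into $F_t$, we obtain

$$F_t(d)=X_tG(w_t,d)+d\,[\zeta(w_t+d)+1]+E_t+4(w_t-t)-2c. \tag{3.11}$$

Next, subtract the inequality that holds at withdrawal from the one that holds at the next entry. This gives $(j_{t+1}-i_{t+1})\zeta_{t+1}>i_{t+1}+j_{t+1}$. Since $i_{t+1}=k_t-d_t+1$,

$$X_{t+1}-X_t-d_t=j_{t+1}-i_{t+1}>\frac{2(k_t-d_t+1)}{\zeta_{t+1}-1}. \tag{3.12}$$

The middle term is thus a positive integer. Hence $X_t-w_t$ rises by at least 1 per cycle and, by (3.9), $k_t+w_t$ rises by at least 3.

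Finally, $F_t(d_t)\le0$ and $n_t<X_t\zeta_t$ give

$$2(k_t-d_t)>X_t(\zeta_{t+1}-\zeta_t)+d_t(\zeta_{t+1}-1).$$

Inserting this in (3.12), we find

$$X_{t+1}>(1+\epsilon_t)X_t+2d_t,\qquad \epsilon_t=\frac{\zeta_{t+1}-\zeta_t}{\zeta_{t+1}-1}. \tag{3.13}$$

If $d_t\ge0$, then (3.9) and (3.13) give $k_{t+1}-k_t>2$. If $d_t=-1$, then $k_{t+1}-k_t\ge4$. In all cases $k_{t+1}\ge k_t+3$, so $k_t\ge3t-2$.

*Step 2: wealth stays large.* Let $w_0$ and $X_0$ be the initial values. Before the $\sigma_1$ run of cycle 1, Player I can enter only during an initial sequence of plays. During that sequence $w-X$ is constant, and $X>0$ at every entry. His wealth therefore stays at least $w_0-|X_0|-1$. Take $w_0$ so large that this number exceeds $\bar w+1+\zeta(\bar w+1)/2$.

Suppose that $w_1,\dots,w_t\ge\bar w$ but $w_{t+1}<\bar w$. Then $d_t=-1$ and $w_t<\bar w+1$. Since $k_t+w_t>w_1$, we get $2k_t>\zeta(\bar w+1)\ge\zeta_t$, contrary to (3.7). Thus $w_t\ge\bar w$ for all $t$. Within cycle $t$, wealth is at least $\min\{w_t,w_{t+1}\}$, so it always exceeds 2.

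*Step 3: the net gains are bounded and eventually nonnegative.* If $d_t\ge d^*$, then $G(w_t,d_t)>0$, and (3.11) gives

$$d_t\zeta_{t+1}+4w_t\le4t+2c .$$

In particular, $\zeta_{t+1}\le4t+2c$ and, since $\zeta_{t+1}\ge4$, also $w_{t+1}\le t+c/2$. If $d_t<d^*$, then $w_{t+1}\le w_t+\lfloor\rho\rfloor$.

For $\rho>1$ it follows that $w_t\le\rho t+O(1)$, and so $\zeta_t\le2t+O(1)$. For $\rho<1$, every increase of $w_t$ has $d_t\ge d^*$, and so $\zeta_t\le4t+O(1)$. In both cases $w_t=O(t)$, and $\zeta_t<6t-4\le2k_t$ for large $t$. By (3.7), eventually $d_t\ge0$.

For such $t$, (3.11) gives $X_t(d_t/\rho-2)\le4t+2c$. Since $X_t\ge t-O(1)$, the numbers $d_t$ are bounded.

*Step 4: $X_t/t\to\infty$.* By (3.12), it suffices to show that $k_t/w_t\to\infty$. This is clear if $w_t$ is eventually constant.

Otherwise $w_t\to\infty$. Put $L_t=X_t/(\zeta_t-1)$. Since $(\zeta_t-1)/(\zeta_{t+1}-1)=1-\epsilon_t$, (3.13) gives

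$$L_{t+1}>(1-\epsilon_t^2)L_t+\frac{2d_t}{\zeta_{t+1}-1}.$$

Eventually $w_t$ moves by bounded nonnegative integer steps, with $0\le\epsilon_t<1$ and $\epsilon_t=O(d_t/w_t)$. Comparison with $\sum w^{-2}$ and $\sum w^{-1}$ shows that

$$\sum_t\epsilon_t^2<\infty,\qquad \sum_t\frac{d_t}{\zeta_{t+1}-1}=\infty .$$

The tail products of the factors $1-\epsilon_t^2$ are therefore bounded away from zero, and $L_t\to\infty$. So $X_t/w_t\to\infty$, and (3.10) gives $k_t/w_t\to\infty$, as required.

All terms of (3.11) except the first are $O(t)$. We conclude that, for each fixed $d\ge0$,

$$F_t(d)/X_t=G(w_t,d)+o(1). \tag{3.14}$$

*Step 5: the case $\rho<1$.* If $w_t\to\infty$, then $G(w_t,1)\to2/\rho-2>0$. By (3.8) and (3.14), eventually $d_t\le0$, a contradiction. Hence $w_t$ is eventually a constant $w^*$.

Put $\zeta^*=\zeta(w^*)$. Then $n_t=\zeta^*X_t+O(1)$, and (3.9) yields

$$k_{t+1}=\frac{\zeta^*+3}{\zeta^*-1}\,k_t+O(1)=\bigl(2\theta(w^*)-1\bigr)k_t+O(1).$$

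As in Proposition 3, $k_t=\kappa(2\theta(w^*)-1)^t+O(1)$. Here $\kappa>0$, because $k_t\to\infty$. The lengths $j_t,l_t,i_{t+1}$ all equal $k_t+O(1)$.

Every late run thus occupies a fraction of the elapsed time that is bounded away from zero. If the frequency of an action converged, its frequency within these runs would converge to the same limit. But that frequency takes each of the values 0 and 1 infinitely often. This proves (a).

*Step 6: the case $\rho>1$.* If $w_t$ were eventually a constant $w^*$, then $G(w^*,1)<0$ and (3.14) would force $d_t\ge1$. Hence $w_t\to\infty$, and $F_t(d)/X_t\to2(d/\rho-1)$. By (3.8), eventually

$$m\le d_t\le\lfloor\rho\rfloor .$$

In particular, $w_t$ is of exact order $t$. By Step 4, $n_t/t^2\to\infty$.

By (3.10), $k_t=n_t/\zeta_t+O(t)$. The second equation of (3.9) becomes

$$n_{t+1}-n_t=3n_t/\zeta_t+n_{t+1}/\zeta_{t+1}+O(t).$$

With (3.6), this gives

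$$\frac{n_{t+1}}{n_t}=1+\frac{2\rho}{w_t}+O(t^{-2})+O(t/n_t), \tag{3.15}$$

where $t/n_t=o(1/t)$.

If $\rho$ is not an integer, then $m=\lfloor\rho\rfloor$, so $d_t=m$ eventually. If $\rho$ is an integer, we must exclude $d_t=\rho$. We have $w_t\ge(\rho-1)t-O(1)\ge t-O(1)$, so (3.11) gives

$$F_t(\rho)\ge X_tG(w_t,\rho)+2w_t-O(1).$$

For $\rho=2$, the first term is zero. For $\rho\ge3$, (3.15) gives

$$n_t\le t^{2\rho/(\rho-1)+o(1)}\le t^{3+o(1)} .$$

Then $X_t\le t^{2+o(1)}$, and the first term is $O(X_t/w_t^2)=o(t)$. In both cases $F_t(\rho)>0$ for large $t$. Thus $d_t=m$ eventually, for every $\rho>1$.

Now $w_t=mt+O(1)$. Put $\gamma=2\rho/m$, which exceeds 2. By (3.15), $n_t=t^{\gamma+o(1)}$, so $\sum t/n_t<\infty$. Taking logarithms in (3.15) and summing gives $n_t\sim\kappa t^\gamma$ with $\kappa>0$. Hence $N_t\sim\kappa t^\gamma$.

Finally, $X_t$ and all four run lengths of cycle $t$ are asymptotic to $\gamma n_t/(4t)$. The maxima of $|X|$ and $|y|$ during the cycle are therefore of exact order $n_t/t$. The largest deviations of the two frequencies from $1/2$ are then of exact order $1/t$, which is the order of $N_t^{-1/\gamma}$. ∎

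## 4. Illustrative Examples

EXAMPLE 1. Let Player I have the linear-plus-exponential utility $u(w)=w-e^{-w}$, a form advocated by Bell [2]. Consider the following monetary payoffs.

| | Accommodate $\beta_1$ | Retaliate $\beta_2$ |
|---|---|---|
| Large commitment $\alpha_1$ | $4,\ 0$ | $-3,\ 1$ |
| Small commitment $\alpha_2$ | $1,\ 1$ | $-2,\ 0$ |

Matrix (b)

Here $p=1/2$, whatever Player II's attitude toward risk. The limits of the threshold are

$$\theta(+\infty)=\frac13<\frac CA=\frac12,\qquad \theta(-\infty)=\frac{e^3-e^2}{e^{-1}-e^{-4}}\approx36.3>\frac DB=3 .$$

So Proposition 3 applies. For all priors and every initial wealth, each cycle is asymptotically $8/3$ times as long as the one before. In the limit, the frequency of accommodation swings between $3/7$ and $2/3$, and that of the large commitment between $7/19$ and $14/23$. With either $w$ or $-e^{-w}$ alone as the utility, the frequencies would converge.

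EXAMPLE 2. Table 2 lists some cases of Proposition 5, together with the risk-neutral benchmark. The deviation is the largest one during a cycle that ends at play $N$.

TABLE 2
*The Entry Game with Large Initial Wealth*

| Relative risk aversion | Order of $N_t$ | Order of the deviation from $1/2$ |
|---|---|---|
| $\rho=0$ | $t^2$ | $N^{-1/2}$ |
| $0<\rho<1$ | exponential in $t$ | no convergence |
| $1<\rho\le2$ | $t^{2\rho}$ | $N^{-1/(2\rho)}$ |
| $2<\rho\le3$ | $t^{\rho}$ | $N^{-1/\rho}$ |
| $3<\rho\le4$ | $t^{2\rho/3}$ | $N^{-3/(2\rho)}$ |

An entrant with utility $\sqrt w$ prevents convergence. One with utility $-1/w$ produces a quartic law and the rate $N^{-1/4}$, the slowest among all $\rho>1$. For $\rho>1$ the entrant's wealth tends to infinity, and his threshold tends to the risk-neutral one. Even this vanishing wealth effect changes the exponent.

EXAMPLE 3. Proposition 5 omits logarithmic utility, but its identities show that convergence can fail there too. In the entry game, take $u=\log w$ and initial wealth 2. Give Player I the prior $(r,n)=(50,100)$ and Player II the uniform prior. Then

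$$\zeta(2)=\frac{\log3}{\log(4/3)}\approx3.8188,\qquad \zeta(3)=\frac{\log2}{\log(9/8)}\approx5.8849,$$

so $G(2,1)>0.066$. The first cycle has $i_1=1$, $j_1=38$, $k_1=39$ and $X_1=37$.

Suppose that $w_1=\dots=w_t=2$. Then (3.10) gives $k_t=X_t+2t$, and (3.12) gives $X_t\ge37(1.7)^{t-1}$. We have $F_t(0)=E_t-2k_t<0$ and, by (3.11),

$$F_t(1)>2.4\,(1.7)^{t-1}+6.8-4t>0 .$$

So $d_t=0$. By induction, wealth returns to 2 in every cycle. As in Step 5, the runs grow with ratio $2\log2/\log(3/2)-1\approx2.42$, and the frequencies do not converge.

## 5. Summary

We have examined Bayesian play of cyclic 2 × 2 games when one competitor looks one play ahead and attaches utility to his accumulated wealth. Among smooth concave utilities on the real line with nonincreasing risk aversion, convergence in all such games holds only for the linear and exponential ones. For every other such utility it fails on an open set of games, from all initial conditions, and we computed the growth of the cycles and the limits of the oscillation. In the entry game with power utility and large initial wealth, the quadratic law gives way to geometric growth for $\rho<1$, and to the exponent $2\rho/(\lceil\rho\rceil-1)$ for $\rho>1$.

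In all these games an observer sees the same succession of four states as with fixed returns. That succession does not tell him whether the frequencies will settle, or how fast.

Several questions remain open. We have not treated increasing or nonmonotone risk aversion, or players who look more than one play ahead. Proposition 5 uses the fact that staying out pays exactly zero, and we do not claim that its exponents survive a perturbation of the payoffs. The behavior of the entry game under logarithmic utility with general priors is also undetermined.
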